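\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\M}{\mathcal M}
\newcommand{\C}{\mathcal C}
\newcommand{\HH}{\mathcal H}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fp}{\mathfrak p}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\SPD}{SPD}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\poly}{poly}

\title{Polynomial-Time Heat Kernels on Noncompact Symmetric Spaces\\ via Log-Concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Riemannian diffusion models are trained on the gradient of the log heat kernel. On noncompact manifolds such as $\SPD(n)$, this kernel is usually replaced by a short-time formula or a learned surrogate. We prove that on $\SPD(n)$, and on every other symmetric space of noncompact type, the log heat kernel and its gradient can be computed to accuracy $\eps$, at any pair of points, in randomized time polynomial in the dimension, the diffusion time and $1/\eps$. Neural networks of polynomial size therefore approximate both uniformly. The key step is the sharp inequality $\nabla^2\log p_t\le -g/(2t)$, which we prove on all these spaces and turn into a spectral gap for a Markov chain on Brownian paths. Nonpositive curvature alone does not give such an algorithm: on an explicit family of Cartan--Hadamard manifolds of bounded curvature, the problem is NP-hard.
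\end{abstract}

\section{Introduction}

Diffusion models for manifold-valued data corrupt a sample by Brownian motion and learn to undo the corruption \cite{debortoli}. The regression target of denoising score matching is $\nabla\log p_t$, where $p_t$ is the heat kernel. In Euclidean space this target is linear. On the space $\SPD(n)$ of positive definite matrices, which is used for covariance, traffic and brain-connectivity data, it has no elementary formula.

Ko and Lee \cite{ko} propose to learn $\log p_t$ with a physics-informed neural network (PINN), starting from a short-time approximation. They prove that uniformly small boundary error and PDE residual imply small error in $\log p_t$. They leave open whether a network of reasonable size can represent the kernel on a large manifold, and name growing dimension as a limitation. Behind this lies a more basic question: \emph{can the log heat kernel of a high-dimensional curved space be computed efficiently by any method?} Since $p_t$ can be exponentially small, an answer requires relative accuracy.

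We give a positive answer for all symmetric spaces of noncompact type (Theorem~\ref{thm:main}). To our knowledge, this is the first algorithm with a relative-error guarantee on $\SPD(n)$ whose cost is polynomial in $n$. It rests on a geometric inequality (Theorem~\ref{thm:concave}): on each of these spaces,
\begin{equation}\label{eq:harnack}
\nabla^2\log p_t\;\le\;-\frac{g}{2t}\qquad\text{for all }t>0 .
\end{equation}
We (i) write the kernel as its short-time approximation times a path integral, (ii) use \eqref{eq:harnack} to show that the associated weighted path measure is a Lipschitz image of Wiener measure, and (iii) estimate its normalizing constant with a rapidly mixing Markov chain. The unknown kernel appears in the analysis of the chain but not in its steps.

It follows that networks of polynomial size represent the log kernel and its score on these spaces (Corollary~\ref{cor:net}). For general manifolds the answer is negative. We exhibit analytic manifolds with curvature in $[-1,0]$ and no cut locus on which no surrogate computed by polynomial-size circuits is uniformly accurate, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$ (Theorem~\ref{thm:hard}).

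\section{Related Work}

\paragraph{Heat kernels on symmetric spaces.}
The kernel is elementary when the isometry group is complex \cite{gangolli}. In general, sharp two-sided estimates determine it up to constants that depend on the space \cite{ankerji,ankerost}. Lou, Xu and Ermon \cite{lou} combine eigenfunction expansions, short-time formulas and sums over geodesics, mainly on compact spaces. The closest algorithm is that of Azangulov et al.\ \cite{azangulov}. With $N$ samples it estimates the ratio $p_t(x)/p_t(o)$, where $o$ is the starting point, with standard deviation at most $N^{-1/2}$. At a typical noised point this ratio is exponentially small in the dimension, so their bound controls the logarithm only for exponentially large $N$. Standard network approximation results for Kolmogorov equations \cite{grohs} also bound additive error. Recent work on Riemannian diffusion samplers \cite{xu} and exact simulation of diffusions \cite{blanchet} concerns sampling rather than evaluation.

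\paragraph{Hessian estimates.}
Hamilton \cite{hamilton} proved $\nabla^2\log p_t\ge -g/(2t)$ on compact manifolds with nonnegative sectional curvature and parallel Ricci tensor, including compact symmetric spaces. Inequality \eqref{eq:harnack} reverses this for the heat kernel of the noncompact duals. Log-concavity of the kernel on real hyperbolic space is due to Ishige, Salani and Takatsu \cite{ishige}. For concavity principles in nonnegative curvature, see \cite{aryan}. Like Hamilton's, our proof is a maximum principle for the Hessian.

\paragraph{Sampling and integration.}
We borrow several ideas. The path integral is a form of the Elworthy--Truman formula \cite{elworthy}; see \cite{maher} for symmetric spaces. Deriving functional inequalities from a Lipschitz solution map on Wiener space is done in \cite{dgw,ms}. Our chain is a version of the proximal sampler \cite{lst,ccsw}, and the product estimator is standard in approximate counting \cite{dfk}. Monotone drifts and implicit schemes for repelling particles appear in \cite{cepa,ngo}. The new ingredient is \eqref{eq:harnack} and its use to control a path measure whose weight is not given by a convex potential.

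\section{Background}\label{sec:bg}

\paragraph{Definitions and notations.}
Let $\M$ be a symmetric space of noncompact type, possibly multiplied by a Euclidean factor. Let $d=\dim\M$, fix $o\in\M$, and let $p_t$ solve $\partial_tp_t=\Delta^{\M}p_t$ with $p_0=\delta_o$. By homogeneity one starting point suffices. Write $\fp=T_o\M$, and let $K$ be the identity component of the isotropy group of the curved factor. Let $\fa\cong\R^n$ be the tangent space of a maximal flat through $o$.

The positive roots are vectors $\alpha\in\fa$ with integer multiplicities $m_\alpha\ge1$, and $\sum_\alpha m_\alpha=d-n$. Sums and products over $\alpha$ run over positive roots. The reflections in the walls $\alpha^\perp$ generate the Weyl group $W$. The open chamber is $\C=\{x:\alpha\cdot x>0\ \forall\alpha\}$. We scale the metric so that $|\alpha|\le1$, that is, so that sectional curvature lies in $[-1,0]$. We write $\partial_\xi=\xi\cdot\nabla$.

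\paragraph{Radial calculus.}
We identify $\M$ with $\fp$ through $\exp_o$. Each $K$-orbit meets $\overline\C$ in one point, its \emph{radial coordinate}. A smooth $K$-invariant function $f$, such as $p_t$, is identified with its $W$-invariant restriction to $\fa$. We use four standard facts \cite{helgason,heckman,demni}.
\begin{enumerate}
\item[(S1)] At $x\in\C$, the Hessian of $f$ on $\M$ is block diagonal. One block is the Euclidean Hessian on $\fa$. Each root contributes the scalar $\coth(\alpha\cdot x)\,\partial_\alpha f$ with multiplicity $m_\alpha$. For the flat metric on $\fp$, the scalar is $\partial_\alpha f/(\alpha\cdot x)$. The two Laplacians thus act on $f$ as
\[
L=\Delta_\fa+\sum_\alpha m_\alpha\coth(\alpha\cdot x)\,\partial_\alpha,\qquad
L_0=\Delta_\fa+b\cdot\nabla,\qquad b(x)=\sum_\alpha\frac{m_\alpha\,\alpha}{\alpha\cdot x}.
\]
\item[(S2)] The Jacobian of $\exp_o$ is $D=J/J_0$, where $J=\prod_\alpha\sinh(\alpha\cdot x)^{m_\alpha}$ and $J_0=\prod_\alpha(\alpha\cdot x)^{m_\alpha}$.
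\item[(S3)] Put $\rho=\frac12\sum_\alpha m_\alpha\alpha$ and $c_\alpha=\frac14m_\alpha(2-m_\alpha-2m_{2\alpha})|\alpha|^2$, with $m_{2\alpha}=0$ if $2\alpha$ is not a root. Then $J^{-1/2}\Delta_\fa J^{1/2}=|\rho|^2-\sum_\alpha c_\alpha\sinh^{-2}(\alpha\cdot x)$ on $\C$.
\item[(S4)] Let $y\in\C$ and let $\mathbf B$ be a standard Brownian motion in $\fp$. The radial coordinate $Y_s$ of $y+\sqrt2\,\mathbf B_s$ stays in $\C$ almost surely. For a standard Brownian motion $w$ in $\fa$, it satisfies
\begin{equation}\label{eq:dyson}
Y_s=y+\sqrt2\,w_s+\int_0^sb(Y_r)\,dr .
\end{equation}
\end{enumerate}

\paragraph{Gaussian analysis.}
Let $\gamma$ be Wiener measure on paths $w:[0,\infty)\to\fa$. Let $\HH$ be the Cameron--Martin space, with $|\ell|_\HH^2=\int_0^\infty|\dot\ell_s|^2ds$. We call $f$ \emph{$\Lambda$-Lipschitz along $\HH$} if, for each $\ell\in\HH$, we have $|f(w+\ell)-f(w)|\le\Lambda|\ell|_\HH$ almost surely. Such an $f\in L^2(\gamma)$ has a Malliavin derivative with $|\mathsf Df|\le\Lambda$, and a version for which the Lipschitz bound holds for all $w$ and $\ell$ \cite{enchev}. We also use the Gaussian Poincar\'e and concentration inequalities \cite{bogachev}:
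\begin{equation}\label{eq:gauss}
\Var_\gamma f\le\E_\gamma|\mathsf Df|^2,\qquad \E_\gamma e^{\lambda(f-\E_\gamma f)}\le e^{\lambda^2\Lambda^2/2}.
\end{equation}

\section{Methods}

This section states the results and describes the algorithm. The appendices contain the proofs.

\subsection{Correcting the short-time approximation}

Define the smooth $K$-invariant potential $V=D^{-1/2}\Delta_\fp D^{1/2}$ on $\fp$, and let $v(r)=r^{-2}-\sinh^{-2}r$, with $v(0)=1/3$.

\begin{lemma}\label{lem:fk}
On $\fa$ we have $V=|\rho|^2+\sum_\alpha c_\alpha v(\alpha\cdot x)$. For $A=c_0d^2$, with a universal $c_0\ge2$,
\begin{equation}\label{eq:Vbound}
|V|,\ |\nabla V|,\ \|\nabla^2V\|,\ |x\cdot\nabla V|\ \le A\quad\text{on }\fp .
\end{equation}
If $\beta$ is a standard Brownian bridge in $\fp$ on $[0,1]$, then
\begin{equation}\label{eq:fk}
p_t(x)=\frac{e^{-|x|^2/4t}}{(4\pi t)^{d/2}D(x)^{1/2}}\;e^{h_t(x)},\qquad
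h_t(x)=\log\E\exp\Big(-t\int_0^1V(\theta x+\sqrt{2t}\,\beta_\theta)\,d\theta\Big).
\end{equation}
Moreover $|h_t|\le At$, $|\nabla h_t|\le At$ and $\|\nabla^2h_t\|\le At+A^2t^2$.
\end{lemma}

The first factor in \eqref{eq:fk} is the initializer used on $\SPD(n)$ in \cite{ko}. It remains to compute $h_t$. The weights in its definition can differ by factors exponential in $d$, so direct averaging carries no polynomial guarantee.

\subsection{Log-concavity of the heat kernel}

\begin{theorem}\label{thm:concave}
For every $t>0$, the function $\varphi_t=h_t-\frac12\log D$ is concave on $\fa$, and $\nabla^2\log p_t\le-g/(2t)$ on $\M$.
\end{theorem}

The constant is optimal for every $\M$ and every $t$. Indeed, $\nabla\varphi_t$ is bounded, so the second derivative of $\varphi_t$ along a line cannot stay below a negative constant.

\subsection{Sampling the driving noise}\label{sec:noise}

Fix $t>0$ and $x\in\C$. Set
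\[
y=x/\sqrt t,\qquad T=\max(1,t),\qquad Q=AT^2,\qquad\theta_s=1/(1+s).
\]
The drift $b$ is locally Lipschitz on $\C$, so \eqref{eq:dyson} determines $Y$ as a function of $w$ for $\gamma$-almost every $w$. For $0\le\tau\le t$ define
\begin{equation}\label{eq:F}
F_\tau(w)=\tau\int_0^\infty\theta_s^2\,V(\sqrt\tau\,\theta_sY_s)\,ds,\qquad
Z_\tau=\E_\gamma e^{-F_\tau},\qquad \nu_\tau=Z_\tau^{-1}e^{-F_\tau}\gamma .
\end{equation}
The Gaussian processes $\theta_s\mathbf B_s$ and $\beta_{\theta_s}$ have the same covariance. By (S4) and the substitution $\theta=\theta_s$, we get $\log Z_\tau=h_\tau(\sqrt\tau\,y)$. In particular $Z_0=1$ and $\log Z_t=h_t(x)$. Differentiating in $\tau$ and using \eqref{eq:Vbound} gives
\begin{equation}\label{eq:anneal}
|F_\tau-F_{\tau'}|\le2A|\tau-\tau'| .
\end{equation}

Let $\sigma=1/Q$ and $c=\sqrt{1-\sigma^2}$. For independent $w\sim\nu_\tau$ and $\zeta\sim\gamma$, put $z=cw+\sigma\zeta$. Let $P_\tau$ be the Markov kernel that draws $z$ given $w$, and then draws a new $w$ given $z$.

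\begin{proposition}\label{prop:gap}
For $0<\tau\le t$, the kernel $P_\tau$ is self-adjoint and positive semidefinite on $L^2(\nu_\tau)$. Its spectral gap is at least $1/(81Q^6)$, for every $x$.
\end{proposition}

\subsection{Computing the heat kernel and its score}\label{sec:alg}

Let $n_1=\lceil2At\rceil$ and $\tau_j=jt/n_1$. One \emph{run} draws $w\sim\gamma$ and does the following for $j=0,\dots,n_1-1$.
\begin{enumerate}
\item Record $\exp\big(F_{\tau_j}(w)-F_{\tau_{j+1}}(w)\big)$.
\item Repeat $n_2$ times. Draw fresh $\zeta_0,\dots,\zeta_{n_3}\sim\gamma$. Set $z=cw+\sigma\zeta_0$ and $w^{(i)}=cz+\sigma\zeta_i$ for $1\le i\le n_3$. Replace $w$ by $w^{(i)}$ with probability proportional to $\exp(-F_{\tau_{j+1}}(w^{(i)}))$.
\end{enumerate}
For each $j$, average the records over $n_4$ independent runs. The sum of the logarithms of these averages estimates $h_t(x)$. Paths are stored on a finite grid, and $F_\tau$ is evaluated by the scheme of Appendix~\ref{app:disc}.

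The space is specified by its roots and multiplicities. Real inputs are read to any requested precision, with each root given by its length and direction.

\begin{theorem}\label{thm:main}
There is a randomized algorithm that, given $\M$ as in Section~\ref{sec:bg}, $t>0$, $x\in\overline\C$ and $\eps\in(0,1)$, returns $\hat\phi\in\R$ and $\hat s\in\fa$ such that
\[
|\hat\phi-\log p_t(x)|\le\eps,\qquad|\hat s-\nabla\log p_t(x)|\le\eps
\]
with probability at least $3/4$. Its number of bit operations is bounded by a universal polynomial in $d$, $t$, $1/\eps$ and $\log(2+|x|+1/t)$.
\end{theorem}

As usual, medians of repeated estimates make the failure probability exponentially small.

\paragraph{Representational power of networks.}
The next statement concerns feedforward networks with the $C^1$ activation $\max(r,0)^2$, so that the score is obtained by differentiating the network.

\begin{corollary}\label{cor:net}
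For $T,R\ge1$ and $\eps\in(0,1)$, there is a network $\Phi$ of size $\poly(d,T,R,1/\eps)$ such that
\[
\hat\phi(t,x)=-\frac{|x|^2}{4t}-\frac d2\log(4\pi t)-\frac12\log D(x)+\Phi(t,x)
\]
satisfies $|\hat\phi-\log p_t|+|\nabla_x\hat\phi-\nabla\log p_t|\le\eps$ for all $0<t\le T$ and $x\in\overline\C$ with $|x|\le R$.
\end{corollary}

\section{Worked examples}

\subsection{Positive definite matrices $\SPD(n)$}

Under the affine-invariant metric, $d=n(n+1)/2$. The positive roots are $(e_i-e_j)/2$ for $i<j$, each of multiplicity one. For a pair $X_0,X$, the radial coordinate $x$ lists the logarithms of the eigenvalues of $X_0^{-1}X$ in decreasing order. Equation \eqref{eq:dyson} is Dyson Brownian motion, and
\[
b_i(x)=\sum_{j\ne i}\frac1{x_i-x_j},\qquad
V(x)=\frac{n(n^2-1)}{48}+\frac18\sum_{i<j}v\Big(\frac{x_i-x_j}2\Big).
\]
If $X_0=I$ and $X=O\diag(e^{x_i})O^\top$, the Riemannian score is $O\diag\big(e^{x_i}\partial_i\log p_t(x)\big)O^\top$.

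The correction $h_t$ is already large at $t=1/n$. As all gaps $x_i-x_{i+1}$ tend to infinity, $h_t(x)\to-|\rho|^2t$ by dominated convergence. At $x=0$, Gaussian concentration keeps the operator norm of $\sqrt{2t}\,\beta$ bounded by a constant outside an event of probability $e^{-n}$. On such paths $V-|\rho|^2=\Omega(n^2)$, and $V\ge|\rho|^2$ always. Hence $h_t(0)\le-|\rho|^2t-\Omega(n)$. However it is normalized, the short-time formula is therefore wrong somewhere by a factor $e^{\Omega(n)}$.

\subsection{Cartan--Hadamard manifolds with intractable kernels}

For $a_1,\dots,a_N\in\R^n$, equip $\R^n\times\R$ with the metric
\begin{equation}\label{eq:warp}
|dx|^2+f(x)^2dz^2,\qquad f(x)=\prod_{j=1}^N\cosh(a_j\cdot x).
\end{equation}
For $n=N=a_1=1$ this is the hyperbolic plane.

\begin{theorem}\label{thm:hard}
There are manifolds $\M_k$ and times $t_k\le\poly(k)$, constructible in time $\poly(k)$, with the following properties. Each $\M_k$ is a rescaling of \eqref{eq:warp}, is complete and simply connected, and has sectional curvature in $[-1,0]$. Given $k$ in unary and a point within distance $\poly(k)$ of the origin, it is NP-hard to compute $\log p_{t_k}$ there to additive error $1$. Computing its gradient to a suitable inverse-polynomial error is NP-hard under Turing reductions. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, neither task has Boolean circuits of size $\poly(k)$.
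\end{theorem}

The manifold depends only on $k$, and the instance is encoded in the point. The last statement therefore covers surrogates obtained by unlimited training on $\M_k$, provided they can be evaluated efficiently.

\section{Conclusion}

On symmetric spaces of noncompact type, the log heat kernel and its score can be computed, and represented by networks, without a curse of dimensionality. The reason is the log-concavity inequality \eqref{eq:harnack}. Under standard complexity assumptions, no such guarantee holds on all Cartan--Hadamard manifolds of bounded curvature.

\paragraph{Limitations.}
Our polynomial has high degree, and we make no claim about practical speed. The cost is polynomial in $t$ rather than $\log t$. Corollary~\ref{cor:net} shows that a good network exists, but not that PINN training finds it. Theorem~\ref{thm:hard} concerns worst-case points and does not exclude accuracy on average under the forward process.

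\paragraph{Future work.}
Our method does not cover compact symmetric spaces, where \eqref{eq:harnack} fails. Real Grassmannians are a natural next case. A related problem is the orthogonal Harish-Chandra--Itzykson--Zuber integral, whose unitary version has an efficient sampler \cite{leake}.

\appendix

\section{Mathematical Details}

\subsection{The path integral: proof of Lemma~\ref{lem:fk}}

\paragraph{The potential.}
Replace $x$ by $\lambda x$ in (S3), multiply by $\lambda^2$ and let $\lambda\to0$. This gives $J_0^{-1/2}\Delta_\fa J_0^{1/2}=-\sum_\alpha c_\alpha(\alpha\cdot x)^{-2}$. Since $b=\nabla\log J_0$,
\[
L_0f=J_0^{-1/2}\Delta_\fa(J_0^{1/2}f)-fJ_0^{-1/2}\Delta_\fa J_0^{1/2}.
\]
Taking $f=D^{1/2}$ gives the formula for $V$.

The functions $v$, $v'$, $v''$ and $rv'(r)$ are bounded, $|\rho|\le d$, and $\sum_\alpha|c_\alpha|\le d^2$. This proves \eqref{eq:Vbound} on $\fa$. Since $\partial_\alpha V$ vanishes on $\alpha^\perp$, we have $|\partial_\alpha V|\le A|\alpha\cdot x|$. By (S1), invariance and continuity, \eqref{eq:Vbound} holds on $\fp$.

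\paragraph{Derivatives of $h_t$.}
Let $\E^*$ and $\Cov^*$ refer to the bridge measure reweighted by the exponential in \eqref{eq:fk}, and put $G=t\int_0^1\theta\,\nabla V\,d\theta$. Differentiation under the expectation gives
\[
\nabla h_t=-\E^*G,\qquad\nabla^2h_t=\Cov^*(G)-t\,\E^*\!\int_0^1\theta^2\nabla^2V\,d\theta .
\]
The stated bounds follow from \eqref{eq:Vbound}.

\paragraph{The kernel.}
By the Feynman--Kac formula, $u_t=(4\pi t)^{-d/2}e^{-|x|^2/4t+h_t}$ is the fundamental solution of $\partial_tu=\Delta_\fp u-Vu$ with pole at $0$. It is smooth and $K$-invariant. From $L=L_0+\nabla\log D\cdot\nabla$ we get $D^{1/2}L(D^{-1/2}u)=L_0u-Vu$. So $\tilde p_t=D^{-1/2}u_t$ solves the heat equation on $\M$.

Bounded solutions on $\M$ are unique, hence $\tilde p_t=e^{(t-s)\Delta^\M}\tilde p_s$ for $0<s<t$. Since $D$ grows at most exponentially, $\tilde p_s\,d\mathrm{vol}=D^{1/2}u_s\,dx$ converges weakly to $\delta_o$ as $s\to0$. Therefore $\tilde p_t=p_t$. \qed

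\subsection{Discretizing the radial process}\label{app:disc}

Let $\varpi=\sum_\alpha\alpha/|\alpha|$, so $|\varpi|\le d$. The reflection in a simple root $\alpha$ permutes the positive roots not proportional to $\alpha$, which gives $\alpha\cdot\varpi\ge|\alpha|$. Every positive root is a nonnegative combination of simple ones, so this holds for all $\alpha$. For $x,x'\in\C$ we obtain
\begin{equation}\label{eq:b}
|b(x)|\le\varpi\cdot b(x),\qquad(x-x')\cdot b(x)\le d,\qquad(x-x')\cdot(b(x)-b(x'))\le0 .
\end{equation}
The second inequality uses $x\cdot b(x)=d-n$ and $x'\cdot b(x)\ge0$. The third is concavity of $\log J_0$.

Take positive integers $S$ and $1/\delta$. Set $\hat Y_0=y$ and define $\hat Y_k\in\C$ by
\[
\hat Y_k-\delta b(\hat Y_k)=\hat Y_{k-1}+\sqrt2\,(w_{k\delta}-w_{(k-1)\delta}).
\]
If $x_0$ denotes the right side, $\hat Y_k$ is the unique minimizer on $\C$ of $\frac12|x-x_0|^2-\delta\log J_0(x)$. Put
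\[
\hat F_\tau=\tau\delta\sum_{k=1}^{S/\delta}\theta_{k\delta}^2\,V(\sqrt\tau\,\theta_{k\delta}\hat Y_k).
\]

\begin{lemma}\label{lem:disc}
Suppose \eqref{eq:dyson} has a solution for the path $w$. On $[0,S]$, let $\bar w=\sup|w_s|$ and $\omega=\sup_{|s-s'|\le\delta}|w_s-w_{s'}|$. Put $r=\sqrt{d\delta}+3\omega$ and $\Lambda=3d^2(\sqrt S+\bar w)$. For all $y\in\C$ and $\tau\le t$,
\[
|F_\tau-\hat F_\tau|\le Q/S+QS\big(3\delta+r+2\sqrt{r\Lambda}\big).
\]
\end{lemma}

\begin{proof}
Write $k(s)=\lceil s/\delta\rceil$, $I_s=\int_0^sb(Y_u)\,du$ and $\hat I_s=\int_0^sb(\hat Y_{k(u)})\,du$.

\emph{Step 1: Total drift.} Let $\lambda=\int_0^S|b(Y_s)|\,ds$. By \eqref{eq:b}, $\lambda\le d\,|I_S|$ and
\[
\tfrac12|I_S|^2=\int_0^S(Y_s-y-\sqrt2\,w_s)\cdot b(Y_s)\,ds\le dS+\sqrt2\,\bar w\lambda .
\]
Solving the resulting quadratic inequality gives $\lambda\le\Lambda$. For the scheme we have $\hat I_{k\delta}=\hat Y_k-y-\sqrt2\,w_{k\delta}$ and $\frac12|\hat I_{k\delta}|^2-\frac12|\hat I_{(k-1)\delta}|^2\le\hat I_{k\delta}\cdot\delta b(\hat Y_k)$. The same argument gives $\sum_k\delta|b(\hat Y_k)|\le\Lambda$.

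\emph{Step 2: One step.} Take the inner product of the scheme with $\delta b(\hat Y_k)$. By \eqref{eq:b}, $|\delta b(\hat Y_k)|^2\le d\delta+\sqrt2\,\omega|\delta b(\hat Y_k)|$. Thus $|\delta b(\hat Y_k)|\le\sqrt{d\delta}+\sqrt2\,\omega$. It follows that $I_s-\hat I_s$ differs from $Y_s-\hat Y_{k(s)}$ by at most $r$.

\emph{Step 3: Comparison.} By Step 2 and the last inequality in \eqref{eq:b},
\[
\tfrac12\tfrac{d}{ds}|I_s-\hat I_s|^2\le r\big(|b(Y_s)|+|b(\hat Y_{k(s)})|\big).
\]
Step 1 now gives $|Y_s-\hat Y_{k(s)}|\le r+2\sqrt{r\Lambda}$ on $[0,S]$. By \eqref{eq:Vbound}, the function $\tau\theta_s^2V(\sqrt\tau\,\theta_sx)$ is $Q$-Lipschitz in $x$, is $3Q$-Lipschitz in $s$, and is at most $Q\theta_s^2$ in absolute value. The first two bounds control the error on $[0,S]$. The third bounds the tail by $Q/S$.
\end{proof}

\section{Statements and proofs}

\subsection{Log-concavity}

\begin{lemma}\label{lem:null}
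Let $\psi$ be smooth, concave and $W$-invariant on $\fa$. Then $L\psi$ is smooth on $\fa$. If $\partial_\xi^2\psi(x)=0$, then $\partial_\xi^2(L\psi)(x)\le0$.
\end{lemma}

\begin{proof}
The Hessian of $\psi$ is negative semidefinite, and $\partial_\xi^2\psi$ has a maximum at $x$. So at $x$,
\begin{equation}\label{eq:null}
\nabla^2\psi\,\xi=0,\qquad\nabla\partial_\xi^2\psi=0,\qquad\Delta_\fa\partial_\xi^2\psi\le0 .
\end{equation}
It remains to treat each term $T_\alpha=\coth(\alpha\cdot x)\,\partial_\alpha\psi$. Use coordinates $r=\alpha\cdot x/|\alpha|$ and $x'\in\alpha^\perp$, and let $q(r)=r\coth r$. Since $\psi$ is even in $r$,
\begin{equation}\label{eq:T}
T_\alpha=q(|\alpha|r)\int_0^1\psi_{rr}(sr,x')\,ds .
\end{equation}
In particular $T_\alpha$ is smooth.

Suppose $r\ne0$ at $x$. By \eqref{eq:null}, $\partial_\xi^2T_\alpha=(\alpha\cdot\xi)^2\coth''(\alpha\cdot x)\,\partial_\alpha\psi$. The factor $\coth''(\alpha\cdot x)$ has the sign of $r$, while $r\,\partial_\alpha\psi\le0$ by evenness and concavity. Hence $\partial_\xi^2T_\alpha\le0$.

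Suppose $r=0$, and write $\xi=\xi'+a\,\alpha/|\alpha|$ with $\xi'\perp\alpha$. Derivatives of odd order in $r$ vanish on the wall, so $0=\partial_\xi^2\psi=\partial_{\xi'}^2\psi+a^2\psi_{rr}$ at $x$. Both summands are nonpositive functions, so both vanish and attain a maximum at $x$. Using $q(0)=1$ and $q'(0)=0$ in \eqref{eq:T},
\[
\partial_\xi^2T_\alpha=|\alpha|^2q''(0)\,a^2\psi_{rr}+\partial_r^2(\partial_{\xi'}^2\psi)+\tfrac13\partial_r^2(a^2\psi_{rr})\le0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:concave}]
\emph{Step 1: The equation.} Substitute $\log p_t=\varphi_t-|x|^2/4t-\frac d2\log(4\pi t)$ into $\partial_t\log p=L\log p+|\nabla\log p|^2$. This gives
\begin{equation}\label{eq:phi}
\partial_t\varphi=L\varphi+|\nabla\varphi|^2-\frac{x\cdot\nabla\varphi}t-\frac1{2t}\sum_\alpha m_\alpha\big(q(\alpha\cdot x)-1\big).
\end{equation}
Here $q\ge1$ and $q''=2(q-1)/\sinh^2r\ge0$, and both $q'$ and $q''$ are bounded. The function $\log(\sinh r/r)$ has bounded first derivative and second derivative $v\ge0$. Thus $\log D$ is convex, with bounded gradient and Hessian.

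Fix $T>0$. By Lemma~\ref{lem:fk}, $\nabla\varphi_t$ and $\nabla^2\varphi_t$ are bounded on $(0,T]\times\fa$, and
\begin{equation}\label{eq:apriori}
\nabla^2\varphi_t\le(At+A^2t^2)\,I .
\end{equation}

\emph{Step 2: A first degenerate point.} Let $B=|x|^2+|x|^4$, so that $\nabla^2B\ge2(1+|x|^2)I$. For $\eps,\lambda>0$, put $\eta=\eps e^{\lambda t}$ and $\psi_t=\varphi_t-\eta B$. We claim that $\nabla^2\psi_t$ is negative definite on $(0,T]\times\fa$ once $\lambda$ is large, independently of $\eps$.

By \eqref{eq:apriori}, this holds for all $x$ when $t$ is small, and for all $t\le T$ when $|x|$ is large. If the claim fails, compactness gives a first time $t>0$, a point $x$ and a unit vector $\xi$ such that
\[
\psi_t\text{ is concave},\qquad\partial_\xi^2\psi_t(x)=0,\qquad\partial_t\partial_\xi^2\psi_t(x)\ge0 .
\]
At this point \eqref{eq:null} gives $\nabla^2\varphi\,\xi=\eta\nabla^2B\,\xi$ and $\nabla\partial_\xi^2\varphi=\eta\nabla\partial_\xi^2B$.

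\emph{Step 3: Contradiction.} We have $LB=\Delta_\fa B+(2+4|x|^2)\sum_\alpha m_\alpha q(\alpha\cdot x)$. By Lemma~\ref{lem:null} and Step 1, there is $C$, depending only on $\M$ and $T$, such that at $(t,x)$,
\begin{align*}
\partial_\xi^2L\varphi&\le\eta\,\partial_\xi^2LB\le C\eta(1+|x|^2),\\
\partial_\xi^2|\nabla\varphi|^2&=2\eta\,(\nabla^2\varphi\,\xi)\cdot(\nabla^2B\,\xi)+2\eta\,\nabla\varphi\cdot\nabla\partial_\xi^2B\le C\eta(1+|x|^2),\\
\partial_\xi^2(x\cdot\nabla\varphi)&=2\partial_\xi^2\varphi+x\cdot\nabla\partial_\xi^2\varphi=\eta\,\partial_\xi^2(2|x|^2+4|x|^4)\ge0 .
\end{align*}
The sum in \eqref{eq:phi} is convex. Applying $\partial_\xi^2$ to \eqref{eq:phi} therefore yields
\[
\partial_t\partial_\xi^2\psi\le2(C-\lambda)\,\eta\,(1+|x|^2).
\]
For $\lambda>C$ this is negative, which proves the claim. Letting $\eps\to0$ shows that $\varphi_t$ is concave.

\emph{Step 4: The full Hessian.} By Step 3, the $\fa$-block in (S1) is at most $-I/(2t)$. For $x\in\C$, concavity and invariance give $\partial_\alpha\varphi_t\le0$. Hence
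\[
\coth(\alpha\cdot x)\,\partial_\alpha\log p_t\le-\frac{q(\alpha\cdot x)}{2t}\le-\frac1{2t}.
\]
Invariance and continuity extend the bound to all of $\M$.
\end{proof}

\subsection{The spectral gap}\label{app:gap}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
We drop the subscript $\tau$ from $F$, $\nu$ and $P$.

\emph{Step 1: The drift under $\nu$.} Put $\kappa_s=\sqrt\tau\,\theta_s$ and $H_s(x)=h_{\tau\theta_s}(\kappa_sx)$. Indexed by the time $\tau\theta_s$, the process $\kappa_s(y+\sqrt2\,\mathbf B_s)$ is the bridge that defines $h_\tau(\sqrt\tau\,y)$. Its Markov property gives
\[
\E_\gamma\big[e^{-F}\mid w_r,\ r\le s\big]=\exp\Big(H_s(Y_s)-\tau\int_0^s\theta_r^2V(\kappa_rY_r)\,dr\Big).
\]
By It\^o's formula, this positive bounded martingale has stochastic logarithm $\sqrt2\int\nabla H_s(Y_s)\cdot dw_s$. By Girsanov's theorem, $\tilde w_s=w_s-\sqrt2\int_0^s\nabla H_r(Y_r)\,dr$ is a standard Brownian motion under $\nu$, and
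\begin{equation}\label{eq:tilted}
Y_s=y+\sqrt2\,\tilde w_s+\int_0^s\nabla(\log J_0+2H_r)(Y_r)\,dr .
\end{equation}
Up to a term independent of $x$,
\[
\log J_0(x)+2H_s(x)=\sum_\alpha m_\alpha\log\sinh(\kappa_s\,\alpha\cdot x)+2\varphi_{\tau\theta_s}(\kappa_sx).
\]
By Theorem~\ref{thm:concave}, this function is concave on $\C$. So the drifts of both \eqref{eq:dyson} and \eqref{eq:tilted} are gradients of concave functions.

\emph{Step 2: A Lipschitz transport.} For each input path, \eqref{eq:tilted} has at most one $\C$-valued solution $\tilde Y$. Step 1 shows that it exists for $\gamma$-almost every input, and that
\[
\mathcal T(\tilde w)=\tilde w+\sqrt2\int_0^{\cdot}\nabla H_s(\tilde Y_s(\tilde w))\,ds
\]
pushes $\gamma$ to $\nu$.

Fix $\ell\in\HH$. By quasi-invariance of $\gamma$, each of the two equations almost surely has solutions for both inputs $w$ and $w+\ell$. By concavity, the difference $\Xi_s$ of these solutions satisfies $\frac12\frac{d}{ds}|\Xi_s|^2\le\sqrt2\,|\Xi_s||\dot\ell_s|$. Therefore
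\[
|\Xi_s|\le\sqrt{2s}\,|\ell|_\HH\le|\ell|_\HH/\theta_s .
\]
Note that $\int_0^\infty\theta_s^2\,ds=1$. For \eqref{eq:dyson}, this estimate and \eqref{eq:Vbound} show that $F$ is $Q$-Lipschitz along $\HH$. We take a bounded version for which this holds everywhere. For \eqref{eq:tilted}, Lemma~\ref{lem:fk} gives $\|\nabla^2H_s\|\le2Q^2\theta_s^2$, and hence
\[
|\mathcal T(w+\ell)-\mathcal T(w)|_\HH\le(1+2\sqrt2\,Q^2)|\ell|_\HH\le4Q^2|\ell|_\HH .
\]

Let $w^N\in\R^N$ be the first $N$ coordinates of $w$ in the orthonormal basis of $\HH$ formed by integrated Haar functions on the unit intervals. The chain rule and \eqref{eq:gauss}, applied after composing with $\mathcal T$, give
\begin{equation}\label{eq:poincare}
\Var_\nu f(w^N)\le16Q^4\,\E_\nu|\nabla f(w^N)|^2
\end{equation}
for every Lipschitz $f\in C^1(\R^N)$.

\emph{Step 3: The conditional law.} When $w\sim\gamma$, the pair $(w,z)$ is exchangeable. So when $w\sim\nu$, the law of $w$ given $z$ is that of $cz+\sigma\zeta'$, where $\zeta'$ has density $\varrho_z\propto e^{-F(cz+\sigma\zeta')}$ with respect to $\gamma$. The exponent is $1$-Lipschitz along $\HH$, because $\sigma Q=1$. By \eqref{eq:gauss} and Jensen's inequality,
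\begin{equation}\label{eq:chi}
\E_\gamma\varrho_z^2\le e^2 .
\end{equation}
The same statements hold for $w^N$ given $z^N$. In that case $F$ is replaced by $F^N=-\log\E_\gamma[e^{-F}\mid w^N]$, which is again bounded and $Q$-Lipschitz.

\emph{Step 4: The gap.} Let $f$ be a bounded function of $w^N$, and let $\bar f(z^N)=\E[f\mid z^N]$. The conditional density of $w^N$ is proportional to $\exp(-F^N-|w^N-cz^N|^2/2\sigma^2)$. Hence $\bar f$ is smooth, and
\[
\nabla\bar f=\frac c\sigma\Cov(f,\zeta'\mid z^N),\qquad\zeta'=\frac{w^N-cz^N}\sigma .
\]
For a unit vector $\xi$, Cauchy--Schwarz and \eqref{eq:chi} give $\E[(\xi\cdot\zeta')^2\mid z^N]\le\sqrt3\,e<5$. Thus $|\nabla\bar f|^2\le5Q^2\Var(f\mid z^N)$.

By \eqref{eq:poincare} and tensorization, the law of $z^N=cw^N+\sigma\zeta^N$ has Poincar\'e constant at most $16c^2Q^4+\sigma^2\le16Q^4$. Consequently
\[
\Var_\nu f=\E\Var(f\mid z^N)+\Var\bar f\le81Q^6\,\E\Var(f\mid z^N).
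\]
Keep $f$ fixed and let $N\to\infty$. Martingale convergence replaces $z^N$ by $z$, and density extends the inequality to all $f\in L^2(\nu)$. Finally, $\langle f,Pf'\rangle_\nu=\E\big[\E(f\mid z)\,\E(f'\mid z)\big]$. So $P$ is self-adjoint and positive semidefinite, with Dirichlet form $\E\Var(f\mid z)$.
\end{proof}

\subsection{Correctness and running time}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first estimate $h_t(x)$ for $x\in\C$. In Steps 1 and 2, the procedure of Section~\ref{sec:alg} uses whole paths and exact values of $F_\tau$.

\emph{Step 1: Selecting a candidate.} Given $z$, let $\bar\varrho$ be the average of the weights $\varrho_z(\zeta_i)$, $1\le i\le n_3$. For a set $E$ of paths, the variable $X=n_3^{-1}\sum_i\varrho_z(\zeta_i)\mathbf 1_E(w^{(i)})$ has mean equal to the conditional probability of $E$ given $z$. The selected path lies in $E$ with probability $\E[X/\bar\varrho]$. Since $0\le X\le\bar\varrho$, \eqref{eq:chi} gives
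\[
\E|X/\bar\varrho-X|\le\E|1-\bar\varrho|\le e/\sqrt{n_3}.
\]
Each update is therefore within total variation $e/\sqrt{n_3}$ of a step of $P_{\tau_{j+1}}$.

\emph{Step 2: The product estimator.} By \eqref{eq:anneal}, all records lie in $[1/e,e]$, and $d\nu_{\tau_j}/d\nu_{\tau_{j+1}}\le e^2$. By Proposition~\ref{prop:gap} and induction on $j$, the path used for record $j$ has law within total variation
\[
n_1\Big(e^{2-n_2/(81Q^6)}+\frac{e\,n_2}{\sqrt{n_3}}\Big)
\]
of $\nu_{\tau_j}$. Choose $n_2$ and then $n_3$, both polynomial in $Q/\eps$, so that this is at most $\eps/(100n_1)$.

Under $\nu_{\tau_j}$ the record has mean $Z_{\tau_{j+1}}/Z_{\tau_j}$. Take $n_4$ to be a large constant times $n_1^3/\eps^2$. By Chebyshev's inequality, with probability $0.99$ every average is within $\eps/(10n_1)$ of its ratio. The sum of the logarithms is then within $\eps/3$ of $\log Z_t=h_t(x)$.

\emph{Step 3: Discretization.} The numbers $n_1,\dots,n_4$ are now fixed and do not depend on the grid. Set $\eta=\eps/(200n_1n_2n_4)$ and $S=\lceil3Q/\eta\rceil$.

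The procedure draws $n_5=n_4(1+n_1n_2(n_3+1))$ independent Brownian paths. Every path it can form is a linear combination of these, with a unit coefficient vector from a finite deterministic set. Each such combination has law $\gamma$. So, almost surely, \eqref{eq:dyson} is solvable and \eqref{eq:F} holds for all of them.

The expected $\frac14$-H\"older seminorm of a Brownian path on $[0,S]$ is $O(nS^{1/4})$. By Markov's inequality, with probability $0.99$ the sum of the $n_5$ seminorms is at most $\Gamma=O(n_5nS^{1/4})$. On this event, every path that can occur has $\bar w\le\Gamma S^{1/4}$ and $\omega\le\Gamma\delta^{1/4}$. Lemma~\ref{lem:disc} then provides an inverse-polynomial $\delta$ for which $|F_\tau-\hat F_\tau|\le2\eta/3$ on all these paths.

The value $\hat F_\tau$ depends only on grid values, and the updates act linearly on those. Each implicit step minimizes an explicit strongly convex function. Its minimizer satisfies $\delta|b|\le r$, so it lies within $r$ of $x_0$ and at distance at least $\delta/(dr)$ from the walls. The ellipsoid method finds it in polynomial time. The minimizer is $1$-Lipschitz in $x_0$, so rounding errors add without amplification. Polynomially many bits for the inputs, the Gaussian increments and the arithmetic thus give total error at most $\eta$. We stop the computation if it exceeds the corresponding time budget.

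\emph{Step 4: Coupling.} Drive the exact and the numerical procedure by the same Brownian paths. On the event of Step 3, and while their selections agree, their selection probabilities differ by factors of at most $e^{2\eta}$. They can be coupled so that some selection disagrees with probability at most $2\eta n_1n_2n_4\le0.01$. If none does, their outputs differ by at most $2\eta n_1\le\eps/3$. The numerical output is thus within $\eps$ of $h_t(x)$ with probability at least $0.97$. Medians amplify this probability.

\emph{Step 5: Walls and the score.} Let $x\in\overline\C$ and $u>0$. The points $x'=x+2u\varpi$ and $x'+ue_i$ lie in $\C$. Compute $h_t$ at these $n+1$ points to accuracy $u^2$. Since $|\nabla h_t|\le Q$ and $\|\nabla^2h_t\|\le2Q^2$, the value at $x'$ and the difference quotients approximate $h_t(x)$ and $\nabla h_t(x)$ within $O(d^2Q^2u)$. Choose $u$ to make this at most $\eps/2$. The remaining terms of $\log p_t$ in \eqref{eq:fk} are explicit.
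\end{proof}

\subsection{Networks}

\begin{proof}[Proof of Corollary~\ref{cor:net}]
We combine Adleman's argument \cite{adleman} with shifted grids, a device familiar in network approximation \cite{lu}. Here $\poly$ denotes a polynomial in $d$, $T$ and $R$.

\emph{Step 1: Regularity in time.} By \eqref{eq:anneal}, $t\mapsto h_t(\sqrt t\,y)$ is $2A$-Lipschitz. With $|\nabla h_t|\le At$, this gives $|\partial_th_t(x)|\le A(2+|x|)$. If $|t-t'|\le u^2$, difference quotients of step $u$ and the Hessian bound give $|\nabla h_t-\nabla h_{t'}|\le u\poly$ near the domain.

\emph{Step 2: A partition of unity.} Take a grid with cells of side $u^2$ in $t$ and $u$ in each $x_i$. For $j=0,\dots,n+1$, shift it by the fraction $j/(n+2)$ of a cell in every coordinate. Measure distances in cell widths, and let $\mu=1/(2n+4)$. In each of the $n+1$ coordinates, a point is closer than $\mu$ to a cell boundary for at most one $j$. So for some $j$ it is at distance at least $\mu$ from all boundaries.

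Our networks compute exactly the identity, products, and the $C^1$ step function $2r_+^2-4(r-\frac12)_+^2+2(r-1)_+^2$. Each coordinate has $u^{-2}\poly$ boundaries. A network of size $u^{-2}\poly$ therefore computes cutoffs $\chi_j\in[0,1]$ that equal $1$ at distance at least $\mu$ from the boundaries of grid $j$, and vanish within distance $\mu/2$ of them. The functions $\pi_j=\chi_j\prod_{i<j}(1-\chi_i)$ sum to one, and $|\nabla_x\pi_j|\le u^{-1}\poly$.

\emph{Step 3: Local approximations.} Give each cell that meets the domain a reference point $(t_*,x_*)$. Here $t_*$ is its upper time, and $x_*\in\C$ is a corner translated by $2nu\varpi$. There are at most $(u^{-2}\poly)^{n+1}$ such cells. Amplify Theorem~\ref{thm:main} until its failure probability is below the reciprocal of this number. Some fixed random string then works for all cells.

We obtain a Boolean circuit, of size polynomial in $d,T,R,1/u$, that maps a cell to $h_{t_*}(x_*)$ and $\nabla h_{t_*}(x_*)$ with error $u^2$. Step functions identify the cell exactly on a neighborhood of the support of $\chi_j$, and sums and products simulate the circuit. This yields a network $\Phi_j$ which, on that neighborhood, equals the approximate first-order Taylor polynomial in $x$. By Step 1 and the Hessian bound, $|\Phi_j-h_t|\le u^2\poly$ and $|\nabla_x\Phi_j-\nabla h_t|\le u\poly$ there.

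\emph{Step 4: Gluing.} Put $\Phi=\sum_j\pi_j\Phi_j$. Then $\Phi-h_t=\sum_j\pi_j(\Phi_j-h_t)$. This function and its $x$-gradient are bounded by $u\poly$. Take $u=\eps/\poly$.
\end{proof}

\subsection{Hardness}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Here $\poly$ denotes a polynomial in $k$ that does not depend on $t$.

\emph{Step 1: Encoding.} Take a NAND circuit that verifies witnesses for SAT instances of length $k-1$. For bits, $o'=\mathrm{NAND}(i,i')$ holds exactly when $i+i'+2o'-r=2$ for some bit $r$. Write one such equation per gate, and require the output to be $1$. Represent each bit as $(\varsigma_1+\varsigma_j)/2$ and the constant $1$ as $\varsigma_1$, where $\varsigma_j=\pm1$ and $\varsigma_1=1$.

We obtain an integer matrix $\mathsf M$ with bounded entries, polynomially many rows and $N\le\poly$ columns. An instance is a vector $\iota\in\{\pm1\}^k$ with $\iota_1=1$. It is satisfiable if and only if it extends to some $\varsigma\in\{\pm1\}^N$ with $\mathsf M\varsigma=0$.

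Let $a_j=(\mathsf Me_j,e_j)\in\R^n$. Then $|\sum_j\varsigma_ja_j|^2=N+|\mathsf M\varsigma|^2$. The vector $\hat\varsigma=(0,\varsigma)$ satisfies $a_j\cdot\hat\varsigma=\varsigma_j$. Define $\hat\iota$ in the same way, after padding $\iota$ with zeros.

\emph{Step 2: Geometry.} The metric \eqref{eq:warp} is complete because $f\ge1$. Its curvature operator vanishes on bivectors of the base and equals $-\nabla^2f/f$ on mixed bivectors. Since $\nabla^2f/f=\nabla^2\log f+\nabla\log f\otimes\nabla\log f$ and $\log f$ is convex, all sectional curvatures lie in $[-\poly,0]$. A polynomial rescaling moves them into $[-1,0]$. It changes times and distances by polynomial factors, and $\log p_t$ by a known constant. We may thus work with \eqref{eq:warp} itself.

\emph{Step 3: The kernel.} The Laplacian is $\Delta_x+\nabla\log f\cdot\nabla_x+f^{-2}\partial_z^2$, and the volume is $f\,dx\,dz$. Given the path $X$ of the first component, $z$ is Gaussian with variance $2\Theta$, where $\Theta=\int_0^tf(X_s)^{-2}ds$. Girsanov's theorem gives
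\[
p_t(x,0)=\frac{e^{-|x|^2/4t}}{(4\pi t)^{n/2}\sqrt{4\pi f(x)}}\;\mathcal E(x),\qquad
\mathcal E(x)=\E\Big[\Theta^{-1/2}e^{-\int_0^tU(X_s)ds}\Big].
\]
In this formula $X_s=sx/t+\beta_s$, and $\beta$ is a bridge on $[0,t]$ with variance rate $2$. With $u_j=\tanh(a_j\cdot x)$,
\[
U=f^{-1/2}\Delta f^{1/2}=\frac12\sum_j|a_j|^2(1-u_j^2)+\frac14\Big|\sum_ju_ja_j\Big|^2 .
\]
As a function of $u\in[-1,1]^N$, $U$ is $\poly$-Lipschitz and concave in each coordinate separately. Any coordinate can thus be rounded to $\pm1$ without increasing $U$. In particular $U\ge N/4$.

Let $\lambda=\lceil4\max_j|a_j|\rceil$ and take $x=\lambda t\,\hat\iota$, with $t\ge16$. By Cauchy--Schwarz, $\Theta^{-1}\le\int_0^1f(X_s)^2ds$, so $\E\,\Theta^{-1}\le e^{\poly}$. Put $\Psi(\iota)=\log\mathcal E(x)+tN/4$. Then $\Psi(\iota)\le\poly$ for every instance.

\emph{Step 4: Satisfiable instances.} Let $\varsigma$ extend $\iota$ with $\mathsf M\varsigma=0$. Put $r=t^{3/4}$ and $\ell_s=\min(s,t-s,r)\,\hat\varsigma$. The bridge shifted by $\ell$ has relative entropy $\frac14\int|\dot\ell|^2=Nr/2$ with respect to the unshifted one. Since $\Theta\le t$, Jensen's inequality gives
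\[
\log\mathcal E\ge-\tfrac12\log t-\frac{Nr}2-\int_0^t\E\,U(X_s+\ell_s)\,ds .
\]
For $s\in[r,t-r]$ we have $\varsigma_j\,a_j\cdot(X_s+\ell_s)\ge r-|a_j\cdot\beta_s|$. Chebyshev's inequality gives $\E|u_j-\varsigma_j|\le t^{-1/2}\poly$, and hence $\E\,U\le N/4+t^{-1/2}\poly$ at these times. At other times $U\le\poly$. Therefore $\Psi(\iota)\ge-t^{3/4}\poly$.

\emph{Step 5: Unsatisfiable instances.} Now every extension of $\iota$ has $|\mathsf M\varsigma|^2\ge1$. Rounding the free coordinates gives
\[
U\ge\frac{N+1}4-\poly\cdot\max_{j\le k}|u_j-\iota_j| .
\]
By the reflection principle, outside an event of probability $2ke^{-t}$ we have $|a_j\cdot\beta_s|\le\lambda t/4$ for all $s$ and all $j\le k$. In that case $\iota_j\,a_j\cdot X_s\ge\lambda t/4$ for $s\ge t/2$. For $t\ge\poly$, it follows that $U(X_s)\ge N/4+1/5$ at these times. By Cauchy--Schwarz,
\[
e^{\Psi(\iota)}\le(\E\,\Theta^{-1})^{1/2}\big(e^{-t/5}+2ke^{-t}\big)^{1/2},
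\qquad\text{so}\qquad\Psi(\iota)\le-t/10+\poly .
\]

\emph{Step 6: Conclusion.} For a large enough polynomial $t=t_k$, satisfiable instances have $|\Psi|\le t/100$ and the others have $\Psi\le-t/20$. The prefactor in Step 3 is explicit, so $\log p_t(x,0)$ to error $1$ decides the instance.

For the score, note that $U$ and $\log f$ have polynomially bounded first and second derivatives. Differentiating under the expectation shows that the same holds for $\log p_{t_k}(x,0)$ as a function of $x$. Fix a satisfiable instance $\iota_0$. A Riemann sum of polynomially many scores along the segment from $\lambda t\,\hat\iota_0$ to $\lambda t\,\hat\iota$, each of inverse-polynomial accuracy, gives $\Psi(\iota)-\Psi(\iota_0)$ to error $1$. This also decides the instance. Polynomial-size circuits for either task would thus give such circuits for SAT.
\end{proof}

\end{document}
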